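\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tT}{\widetilde{\mathbf{T}}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\DeclareMathOperator{\Bin}{Bin}

\title{Fixed points of sparse spectral community detection via binomial
generating functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Arroyo and Levina that the true memberships in a
planted partition model are, with high probability, a fixed point of their
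sparse thresholding algorithm. We prove it by evaluating a product of two
binomial generating functions at one explicit point. The argument needs only
Markov's inequality, a union bound and the concavity of fractional powers. It
keeps the original separation condition and its constant, and holds for every
network size and for all admissible thresholds at once. Evaluating at a second
point extends the result to balanced networks with logarithmic degrees, down
to the exact recovery threshold.
\end{abstract}

\section{Introduction}

Many networks are organized into communities, groups of nodes with more edges
inside than across. The stochastic block model (SBM) \citep{holland1983}
describes this structure by giving each node a single label; see
\citet{abbe2018} for a survey. Overlapping models replace the label with a
vector of memberships \citep{zhang2020}. A method built for such models should
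not report overlaps when the network has none.

\citet{arroyo2020} proposed one such method, SPCA-CD, which adapts iterative
thresholding for sparse principal components \citep{ma2013}. Their main
theorem says that under a planted partition SBM, an iteration started at the
true memberships returns them unchanged. They reduce this to comparisons
between the edge densities from a node to two communities. Each comparison is
written as a weighted sum, centered, and bounded by the inequality of
\citet{hoeffding1963}, which in turn rests on a second-order estimate of the
log moment generating function and an optimization. The absence of self-loops
shifts the mean, and this shift is absorbed by taking the network large. We
know of no other proof of the theorem.

Comparisons of two binomial counts are common in the analysis of block models
\citep{abbe2016}, and are often handled by applying Markov's inequality to an
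exponential \citep{chernoff1952}. \citet[Proposition~5.1]{zhang2016} use the
generating function of a difference of two Bernoulli variables to analyze a
penalized likelihood. \citet[Lemma~8]{abbe2020} bound a binomial difference
for equal sizes and logarithmic degrees, and \citet[Lemmas~7 and~8]{wang2021}
deduce that the true partition is fixed by a projected power iteration. These
results concern an additive margin between counts, whereas SPCA-CD requires a
multiplicative margin between densities in communities of arbitrary sizes.

Here we show that the generating functions give the whole theorem in a few
lines, with no appeal to a concentration theorem. The reduction to pairwise
comparisons and the union bound are those of \citet{arroyo2020}. The
exponential method is classical, and passing to the smaller of two samples by
Jensen's inequality is in the spirit of \citet[Section~5]{hoeffding1963}. Our
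contribution is the short route between these ingredients. Concavity disposes
of both the threshold and the unequal sizes, and a single substitution then
yields the required constant. Hoeffding's lemma, the centering, the
optimization and the large-network step all drop out.

\section{The planted partition model}

The nodes $[n]=\{1,\ldots,n\}$ are divided into non-empty communities
$\mathcal{C}_1,\ldots,\mathcal{C}_K$ of sizes $n_1,\ldots,n_K$, and we write
$m=\min_k n_k$. The membership matrix $\bZ\in\{0,1\}^{n\times K}$ has
$\bZ_{ik}=1$ exactly when $i\in\mathcal{C}_k$. The adjacency matrix $\bA$ is
symmetric with zero diagonal. Its entries above the diagonal are independent
Bernoulli variables, with mean $p$ inside a community and mean $q<p$ across
communities.

The entry $(\bA\bZ)_{il}$ counts the neighbors of $i$ in $\mathcal{C}_l$. For
$i\in\mathcal{C}_k$ and $l\neq k$, the counts
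\begin{equation}\label{eq:counts}
X=(\bA\bZ)_{ik}\sim\Bin(n_k-1,p),\qquad Y=(\bA\bZ)_{il}\sim\Bin(n_l,q)
\end{equation}
involve disjoint sets of node pairs, so they are independent. For $z>0$, their
generating functions are
\begin{equation}\label{eq:pgf}
\e[z^{-X}]=(1-p+p/z)^{n_k-1},\qquad \e[z^{Y}]=(1-q+qz)^{n_l}.
\end{equation}

\section{Fixed points of sparse iterative thresholding}

Algorithm~\ref{alg:cd} describes one iteration of SPCA-CD. A matrix is a
\emph{fixed point} if the iteration is well defined at that matrix and returns
it. Step~2 divides by the current community sizes, as \citet{arroyo2020} do in
their description of the method and in their proof. Their pseudocode shows a
different divisor, for which the theorem is false; see
Section~\ref{sec:normalization}.

\begin{algorithm}[ht]
\caption{One iteration of SPCA-CD \citep{arroyo2020}}\label{alg:cd}
\textbf{Input:} $\bA$, a threshold $\lambda\in[0,1)$, and current memberships
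$\bV\in[0,1]^{n\times K}$.
\begin{enumerate}
\item Multiply: $\bT=\bA\bV$.
\item Scale the columns: $\tT_{ik}=\bT_{ik}/\|\bV_{\cdot,k}\|_1$.
\item Threshold: $\bU_{ik}=\tT_{ik}$ if $\tT_{ik}>\lambda\max_j|\tT_{ij}|$,
and $\bU_{ik}=0$ otherwise.
\item Return the matrix with rows $\bU_{i,\cdot}/\|\bU_{i,\cdot}\|_1$.
\end{enumerate}
\end{algorithm}

\subsection{The fixed point theorem}

All of the probability in our argument is contained in the following bound,
which has a free parameter $z$ and assumes no separation. Proofs are collected
in the Appendix.

\begin{proposition}\label{prop:bound}
Let $K\geq2$, $\lambda^\ast\in(0,1)$, $r=\lambda^\ast p$ and $z\geq1$. Outside
an event of probability at most
\begin{equation}\label{eq:bound}
n(K-1)\,z\,\big[(1-q+qz)(1-r+r/z)\big]^m,
\end{equation}
$\bZ$ is a fixed point of Algorithm~\ref{alg:cd} for all
$\lambda\in[\lambda^\ast,1)$.
\end{proposition}

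At $z=1+r-q$, the bracket is at most $1-(r-q)^2/2$. This gives the main result
of \citet[Theorem~4]{arroyo2020}.

\begin{theorem}\label{thm:main}
In the planted partition model, assume that
\begin{equation}\label{eq:separation}
\lambda^\ast p-q>c_1\sqrt{\frac{\log(Kn)}{\min_k n_k}},
\end{equation}
where $\lambda^\ast\in(0,1)$ and $c_1>2$. With probability at least
$1-n^{-(c_1-1)}$, the matrix $\bZ$ is a fixed point of Algorithm~\ref{alg:cd}
simultaneously for all $\lambda\in[\lambda^\ast,1)$.
\end{theorem}

The original statement prints the probability as $1-n^{c_1-1}$, which is never
positive, and we have restored the missing sign. The original proof ends with
the bound $1-2/(Kn^{c_1-2})$ for large $n$. Since $K\leq n$,
Theorem~\ref{thm:main} implies that bound too, for every $n$.

\subsection{Networks with logarithmic degrees}

Condition~\eqref{eq:separation} forces $p>2\sqrt{(\log n)/n}$, and so excludes
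networks with logarithmic degrees. These are covered by taking $z=\sqrt{r/q}$
in the same bound.

\begin{corollary}\label{cor:sparse}
Fix $K\geq2$, $a>b>0$ and $\lambda^\ast\in(0,1)$ with
$\sqrt{\lambda^\ast a}-\sqrt b>\sqrt K$. Let the communities have equal sizes,
and let $p=a(\log n)/n$ and $q=b(\log n)/n$. With probability tending to one,
$\bZ$ is a fixed point of Algorithm~\ref{alg:cd} for all
$\lambda\in[\lambda^\ast,1)$.
\end{corollary}

Such a $\lambda^\ast$ exists whenever $\sqrt a-\sqrt b>\sqrt K$, which is the
threshold for exact recovery \citep{abbe2015}. The corollary is the
counterpart for SPCA-CD of the fixed point result of \citet{wang2021}.

\subsection{Choice of column normalization}\label{sec:normalization}

The pseudocode of \citet[Algorithm~2]{arroyo2020} divides by
$\|\bT_{\cdot,k}\|_1$ in Step~2. At $\bV=\bZ$ this equals $n_kd_k$, where
$d_k$ is the observed average degree in $\mathcal{C}_k$, while their proof
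divides by $n_k$. The next example shows that the theorem has to be read with
the divisor $n_k$.

\begin{proposition}\label{prop:example}
Let $K=2$, $n_1=4m$, $n_2=m$, $p=1$, $q=1/2$, $\lambda^\ast=3/5$ and
$\lambda=2/3$. For any fixed $c_1$, condition~\eqref{eq:separation} holds for
large $m$. If Step~2 divides by $\|\bT_{\cdot,k}\|_1$, however, the
probability that $\bZ$ is a fixed point tends to zero as $m\to\infty$.
\end{proposition}

Our argument still says something about this variant. The change of divisor
multiplies ratios within a row of $\tT$ by at most $\rho=\max_{k,l}d_k/d_l$.
Hence, on the event used to prove Proposition~\ref{prop:bound}, the variant
fixes $\bZ$ whenever $\rho\lambda^\ast\leq\lambda<1$.

\section{Discussion}

The fixed point theorem follows from one bound on generating functions and one
substitution. The point $z=1+r-q$ is chosen to make the algebra immediate. It
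gives about half the exponent that a careful use of Hoeffding's inequality
would, and the assumption $c_1>2$, in the form $c_1^2/2>c_1$, leaves exactly
this much room. Like the original theorem, our results concern a fixed point,
and do not address convergence from other starting values.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Take $\bV=\bZ$, and suppose that $\tT_{il}<\lambda^\ast\tT_{ik}$ whenever
$i\in\mathcal{C}_k$ and $l\neq k$. Then $\tT_{ik}$ is positive, and for every
$\lambda\in[\lambda^\ast,1)$ it is the only entry of row $i$ kept by Step~3.
Step~4 therefore returns $\bZ$.

With $X,Y$ as in \eqref{eq:counts} and $f=1-p+p/z$, each of these $n(K-1)$
inequalities fails with probability
\begin{align*}
\p\Big(\frac{Y}{n_l}\geq\frac{\lambda^\ast X}{n_k}\Big)
&\leq \e\big[z^{mY/n_l}\big]\,\e\big[z^{-\lambda^\ast mX/n_k}\big]
 &&\text{(Markov, independence)}\\
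&\leq \big(\e[z^{Y}]\big)^{m/n_l}\big(\e[z^{-X}]\big)^{\lambda^\ast m/n_k}
 &&\text{(Jensen)}\\
&= (1-q+qz)^m\,f^{\lambda^\ast m}\,(1/f)^{\lambda^\ast m/n_k}
 &&\text{(by \eqref{eq:pgf})}\\
&\leq (1-q+qz)^m\,(1-r+r/z)^m\,z.
\end{align*}
The second line uses the concavity of $x^w$ for $0<w\leq1$. The last uses the
same concavity, as $f^{\lambda^\ast}\leq1+\lambda^\ast(f-1)$, together with
$1\leq1/f\leq z$. A union bound gives \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K\geq2$, $r=\lambda^\ast p$ and $\delta=r-q\in(0,1)$, and take
$z=1+\delta=r+(1-q)$. The product $r(1-q)$ is at most each of its two factors,
hence at most $z/2$. Substituting $1/z=1-\delta+\delta^2/z$ and expanding,
\[
(1-q+qz)(1-r+r/z)=1-\delta^2+\delta^2\,\frac{r(1-q)}{z}
\leq1-\frac{\delta^2}{2}\leq e^{-\delta^2/2}.
\]
By \eqref{eq:separation} and $c_1>2$, we have $m\delta^2/2>c_1\log(Kn)$.
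Since $z(K-1)\leq K^2\leq K^{c_1}$, the bound \eqref{eq:bound} is at most
$nK^{c_1}(Kn)^{-c_1}=n^{-(c_1-1)}$.

If $K=1$, then $\bZ$ is fixed unless some node is isolated. For $n\geq2$ this
has probability at most $n(1-p)^{n-1}\leq ne^{-np^2/2}\leq n^{-(c_1-1)}$,
again by \eqref{eq:separation}. For $n=1$ there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Take $z=\sqrt{r/q}=\sqrt{\lambda^\ast a/b}>1$. By $1+x\leq e^x$, the bracket
in \eqref{eq:bound} is at most
$e^{q(z-1)+r(1/z-1)}=e^{-(\sqrt r-\sqrt q)^2}$. As $m=n/K$, the failure
probability is at most
$(K-1)\,z\,n^{1-(\sqrt{\lambda^\ast a}-\sqrt b)^2/K}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The left side of \eqref{eq:separation} is $1/10$, and the right side tends to
zero. Let $W\sim\Bin(4m^2,1/2)$ count the edges between the two communities.
For a fixed $i\in\mathcal{C}_1$, with $Y\sim\Bin(m,1/2)$ neighbors in
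$\mathcal{C}_2$, the modified Step~2 gives
\[
m\,\tT_{i,\cdot}
=\left(\frac{m(4m-1)}{4m(4m-1)+W},\ \frac{mY}{m(m-1)+W}\right)
\longrightarrow\left(\frac29,\ \frac16\right)
\]
in probability, by the law of large numbers. The smaller limit is $3/4$ of the
larger, and $3/4>\lambda$. With probability tending to one, both entries
survive Step~3, so the output differs from $\bZ$.
\end{proof}

\end{document}
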